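# Predictor-corrector CBF controllers – gridlocks that are stable with full information and unstable without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that knows every agent's intention is normally the benchmark for controllers without communication. We show that, for gridlock, the order can be reversed. We compare the Centralized Control Barrier Function (CBF) policy with the Predictor-Corrector for Collision Avoidance (PCCA) policy, implemented with a low-pass filter. For any number of single- or double-integrator agents with scalar baseline gains, we compute the characteristic polynomial of PCCA at every regular gridlock (independent contacts, positive multipliers). Agent $i$'s gain enters the Centralized dynamics through a matrix $0\preceq G_i\preceq I$, and the fast-filter PCCA dynamics through $G_i^2$. With nonnegative gains and correct estimates, PCCA is therefore at least as unstable in the fast-filter limit, eigenvalue by eigenvalue. At a regular gridlock where $N$ identical planar disks form a rigid cluster, PCCA with correct estimates is unstable beyond $\mathcal O(N^{-2/3})$ times the Centralized critical load. Finally, we prove a global liveness criterion for two agents at an intersection. For some speed profiles, the Centralized policy gridlocks from an open set of positions, while PCCA with a fast enough filter clears the intersection from almost every state in a given bounded set of safe initial states.

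## I. Introduction

Control Barrier Functions turn collision avoidance into linear constraints in a quadratic program (QP). The same constraints create equilibria at which agents block one another. Such equilibria can be asymptotically stable even for one agent and one obstacle [5], [6]. For teams with decentralized controllers they have been described through the QP multipliers [7], and recent centralized designs exclude them by adding yielding preferences [8].

Jankovic, Santillo and Wang [1], extending [2], argued that a policy is lively when its gridlocks are unstable. Their Centralized policy knows all the agents' intentions. The PCCA policy, introduced in [3], has each agent infer them from observed actions. The two performed almost identically in simulations. For two agents with constant desired velocities, [1] found an unstable eigenvalue for each. In later work on highway merging [4], the eigenvalue is computed for two vehicles under centralized control, and a variant of PCCA is evaluated by how closely it approaches that benchmark.

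This paper asks whether the benchmark can be beaten: *can a gridlock that is stable under full information become unstable because the agents have to infer each other's intentions?* It can, and the contributions are as follows.

1. We compute the PCCA characteristic polynomial at regular gridlocks for any number of agents with scalar gains, and for any estimates (Theorem 1). The linearization in [1] is the case of two agents, one contact and zero gains.
2. With nonnegative gains and correct estimates, the unstable PCCA eigenvalues dominate the Centralized ones in the fast-filter limit (Theorem 2).
3. For rigid planar clusters, the ratio of the two critical loads grows without bound with $N$ (Theorem 3). Four agents of the kind simulated in [1] already separate the policies.
4. For the two-agent intersection of [1], with position-dependent speeds and a fast filter, we prove a global liveness criterion that is sharp apart from a borderline case (Theorem 4). For constant speeds it proves, on bounded sets of initial states, the "measure 0" conclusion that [1] drew from the linearization.

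That less communication can help has been observed in a different setting, learning in games [9]. We know of no earlier result of this kind for CBF policies.

Section II reviews the two policies and Section III analyzes their equilibria. Section IV considers planar agents. Section V contains the global analysis.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. An equilibrium is *exponentially unstable* if its Jacobian has an eigenvalue with positive real part.

## II. The Centralized and PCCA policies reviewed

Let $x=(x_1,\dots,x_N)\in\mathbb R^n$ collect the positions of $N\ge2$ agents, and let $E_i$ be the orthogonal projector onto the coordinates of agent $i$. The dynamics are $x^{(m)}=u$, with $m=1$ or $m=2$. Finitely many smooth barrier functions $h_\alpha(x)$ impose the constraints

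$$\chi(d/dt)\,h_\alpha\ge0,\qquad \chi(s)=\begin{cases}s+\lambda,&m=1,\\ s^2+l_1s+l_0,&m=2,\end{cases}\tag{1}$$

where $\lambda,l_0,l_1>0$. At a given state, (1) defines a polyhedron of controls. Let $\Pi$ be the Euclidean projection onto it. Each agent has a smooth baseline control $u_{0i}$ that depends on its own state only, and $u_0$ stacks them.

**Centralized QP:** Apply $u=\Pi(u_0)$.

**PCCA QP** (for agent $i$): Keep an estimate $w_i\in\mathbb R^n$, with $E_iw_i=0$, of the other agents' intentions. Compute a joint plan $y_i$, implement its $i$-th component, and correct the estimate:

$$z_i=E_iu_0+w_i,\qquad y_i=\Pi(z_i),\qquad u=\sum_jE_jy_j,\qquad \tau\dot w_i=u-y_i.\tag{2}$$

This is the filtered PCCA of [1], with time constant $\tau>0$. The $j$-th block of $y_i$ is $u^*_{ij}+\hat w_{ij}$ in the notation used there.

A *gridlock* is an equilibrium with $u_0\ne0$. Its *contacts* are the $q$ barriers with $h_\alpha(x)=0$, and $B$ is the $q\times n$ matrix of their gradients. At a Centralized gridlock, $u_0=-B^\top\mu$ with $\mu\ge0$. At a PCCA gridlock all $y_i$ vanish, so $z_i=-B^\top\mu_i$ with $\mu_i\ge0$. Thus each PCCA agent has its own opinion of the contact forces.

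**Definition 1:** A gridlock is *regular* if $B$ has independent rows and all entries of $\mu$ (for PCCA, of every $\mu_i$) are positive. A PCCA gridlock is *informed* if all estimates are correct, that is, $z_i=u_0$ for all $i$.

Informed gridlocks correspond one-to-one to Centralized gridlocks. We assume throughout that the baseline controllers have *scalar gains* at the gridlock:

$$\frac{\partial u_{0i}}{\partial x_i}=-k_iI,\qquad \frac{\partial u_{0i}}{\partial \dot x_i}=-c_iI,\qquad \kappa_i(s):=k_i+c_is,$$

with $c_i=0$ if $m=1$. This is automatic for agents in corridors, and it holds for the LQR controllers of [1].

We use two standard facts about smooth vector fields.

**(F1)** Near an exponentially unstable equilibrium, the points whose forward orbits stay in a small enough neighborhood lie in a $C^1$ submanifold of positive codimension [10, Theorem III.7].

**(F2)** Suppose an equilibrium lies on a $j$-dimensional $C^1$ manifold of equilibria, the eigenvalue $0$ has algebraic multiplicity $j$, and all other eigenvalues have negative real part. Then it is Lyapunov stable, and every solution starting near it converges to an equilibrium [11, Theorem 2.1].

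## III. Gridlock equilibria and their stability

Fix a regular gridlock. Let $\mathcal T=\ker B$ be the space of motions that preserve the contacts. Let $P$ be the orthogonal projector onto $\mathcal T$, and let $Q=I-P$. Put

$$\Omega=\sum_\alpha\mu_\alpha\nabla^2h_\alpha,\qquad \Omega_i=\sum_\alpha\mu_{i\alpha}\nabla^2h_\alpha,$$

and define symmetric operators on $\mathcal T$ by

$$G_i=PE_iP,\qquad S=P\Omega P,\qquad S_i=P\Omega_iP.$$

For distance barriers, $\Omega$ is, up to sign and scale, the stress matrix of rigidity theory [12]. The operator $G_i$ measures agent $i$'s share in a motion: $0\preceq G_i\preceq I$ and $\sum_iG_i=I$.

### A. Centralized equilibrium analysis

By regularity, the active constraints near the gridlock are exactly the contacts. Hence $y=\Pi(z)$ is smooth there, and is determined by $y=z+B(x)^\top\mu$ together with equality in (1). Denote the Laplace transforms of the deviations of $x,y,z$ by $X,Y,Z$. Linearizing gives

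$$Y=P(Z+\Omega X)-(\chi(s)-s^m)QX.\tag{3}$$

For the Centralized policy, $Y=s^mX$ and $Z=-\sum_i\kappa_iE_iX$. The resulting system is block triangular. Its characteristic polynomial is $\chi^q\,p_C$, where

$$p_C(s)=\det\nolimits_{\mathcal T}\Big[s^mI-S+\sum_i\kappa_i(s)G_i\Big].\tag{4}$$

The splitting off of the barrier eigenvalues is familiar for a single constraint [1], [4], [6].

### B. PCCA equilibrium analysis

The counterpart of (4) turns out to be

$$p_P(s)=\det\nolimits_{\mathcal T}\Big[s^mI-\sum_iG_iS_i+\sum_i\kappa_i(s)G_i^2\Big].\tag{5}$$

The square has a simple interpretation. A change in agent $i$'s intention is projected once in its own QP. The others see only the $i$-th component of the result, and they project that again.

**Theorem 1:** At a regular PCCA gridlock with scalar gains, the characteristic polynomial is a constant multiple of

$$s^{(N-1)q}\,(1+\tau s)^{(N-1)(n-q)}\,\Delta_\tau(s),\tag{6}$$

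where

$$\Delta_\tau=\det\big[s^mP+\chi Q-(P+\varepsilon Q)A\big],\qquad \varepsilon=\frac{\tau s}{1+\tau s},\qquad A=\sum_iE_iP(\Omega_i-\kappa_iE_i).$$

Moreover:

(a) Each root of $p_P$ with positive real part is, with its multiplicity, a limit of eigenvalues as $\tau\to0$.

(b) If $p_P(0)<0$, the gridlock is exponentially unstable for every $\tau>0$.

(c) If all roots of $p_P$ have negative real part, then for all small $\tau$ the gridlock is Lyapunov stable, and every solution starting near it converges to a gridlock.

**Proof:** Put $L_i=\Omega_i-\kappa_iE_i$. By (3),

$$Y_i=P(W_i+L_iX)-(\chi-s^m)QX.$$

Up to a constant, the characteristic polynomial is the determinant of the system with block rows

$$R_0=s^mX-\sum_jE_jY_j,\qquad R_i=\tau sW_i-\sum_jE_jY_j+Y_i.$$

Let each $W_i$ range over all of $\mathbb C^n$. Since $E_iR_i=\tau sE_iW_i$, this multiplies the determinant by $(\tau s)^n$. Row operations give

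$$R_i':=R_i-R_0=(\tau sI+P)W_i-\big(P(s^mI-L_i)+\chi Q\big)X,$$

$$R_0':=R_0+\sum_jE_jR_j'=\tau s\sum_jE_jW_j.$$

Each block $\tau sI+P$ has determinant $(\tau s)^q(1+\tau s)^{n-q}$. Eliminating the $W_i$ from $R_0'$ leaves the Schur complement

$$\chi Q+\varepsilon(s^mP-A)=(\varepsilon P+Q)\big[s^mP+\chi Q-(P+\varepsilon Q)A\big].$$

Since $\det(\varepsilon P+Q)=\varepsilon^{n-q}$, collecting the factors proves (6).

When $\varepsilon=0$, the matrix defining $\Delta_\tau$ is block triangular, and $PAP=\sum_iG_iS_i-\sum_i\kappa_iG_i^2$. Hence

$$\Delta_\tau(0)=\chi(0)^qp_P(0),\qquad \Delta_\tau\to\chi^qp_P\ \text{ locally uniformly as }\tau\to0.$$

Hurwitz's theorem gives (a). On $\operatorname{Re}s\ge0$ we have $|\varepsilon|\le1$, and $A$ has degree at most $m-1$. So $\Delta_\tau=s^{mn}(1+\mathcal O(1/|s|))$ there, uniformly in $\tau$. If $p_P(0)<0$, then $\Delta_\tau$ changes sign on $(0,\infty)$, which gives (b).

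In case (c), the same estimates show that $\Delta_\tau$ has no zero in $\operatorname{Re}s\ge0$ for small $\tau$. The eigenvalue $0$ then has multiplicity $(N-1)q$, and all others have negative real part. Consider, at zero velocity, the map

$$\Phi(x,\mu_1,\dots,\mu_N)=\Big((h_\alpha(x))_{\text{contacts}},\ u_0+\sum_iE_iB(x)^\top\mu_i\Big)$$

from $\mathbb R^{n+Nq}$ to $\mathbb R^{q+n}$. Each nearby zero of $\Phi$ gives a gridlock through $z_i=-B(x)^\top\mu_i$. By (3), the derivative of this correspondence maps $\ker D\Phi$ into the kernel of the Jacobian. It does so injectively, because $B^\top$ is injective. Thus $\dim\ker D\Phi\le(N-1)q$, so $D\Phi$ is onto. We obtain a manifold of equilibria of dimension $(N-1)q$, and (F2) applies. ▽

A first consequence extends the instability found in [1] to any number of agents. The proof is a trace argument, as in Earnshaw's theorem.

**Corollary 1:** Let $m=1$, let $u_0$ be constant, and let the barriers be convex. Consider a regular PCCA gridlock at which $H=\sum_\alpha P\nabla^2h_\alpha P\ne0$, the sum being over the contacts. Whatever the estimates, it is exponentially unstable for all small $\tau$.

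**Proof:** Let $\underline\mu>0$ be the smallest multiplier. Then $S_i\succeq\underline\mu H\succeq0$, so $\operatorname{tr}\sum_iG_iS_i\ge\underline\mu\operatorname{tr}H>0$. Hence $p_P$ has a root with positive real part. ▽

For disks in the free plane $H\neq0$ always holds, because $\mathcal T$ contains the rigid rotation.

### C. Comparison of the two policies

**Theorem 2:** Consider a regular Centralized gridlock with scalar gains $k_i,c_i\ge0$, and the corresponding informed PCCA gridlock. The roots of $p_C$ and $p_P$ in the open right half-plane are real, and $p_P$ has at least as many as $p_C$. Listed in decreasing order with multiplicity, they satisfy

$$s_j^P\ \ge\ s_j^C .$$

The inequality is strict for $j=1$ if a null vector $v$ of the matrix in (4) at $s_1^C$ has $BE_iv\ne0$ for some agent with $(k_i,c_i)\neq(0,0)$.

**Proof:** At an informed gridlock $S_i=S$, so $\sum_iG_iS_i=S$. Thus $p_C=\det F_1$ and $p_P=\det F_2$, where

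$$F_\ell(s)=s^mI-S+\sum_i\kappa_i(s)G_i^\ell .$$

Suppose $F_\ell(s)v=0$ with $\|v\|=1$ and $\operatorname{Re}s>0$. The imaginary part of $v^*F_\ell(s)v$ equals $\operatorname{Im}s$ if $m=1$. It equals $\operatorname{Im}s\,(2\operatorname{Re}s+\sum_ic_iv^*G_i^\ell v)$ if $m=2$. So $s$ is real.

For $s>0$, the matrix $F_\ell(s)$ is symmetric and its derivative is positive definite. Its analytic eigenvalue branches therefore have positive derivatives, and they tend to $+\infty$. As in the classical Kelvin–Tait–Chetaev count, the positive roots, with multiplicity, are the unique zeros of those ordered eigenvalues that are negative at $s=0$. The $j$-th smallest eigenvalue gives the $j$-th largest root.

For $v\in\mathcal T$,

$$v^\top(G_i-G_i^2)v=\|E_iv\|^2-\|PE_iv\|^2=\|QE_iv\|^2.\tag{7}$$

Hence $F_2(s)\preceq F_1(s)$ for $s\ge0$, and the min-max principle gives the comparison. Under the last hypothesis, (7) gives $v^\top F_2(s_1^C)v<0$, so $s_1^P>s_1^C$. ▽

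**Remark 1:** The condition $BE_iv\ne0$ says that agent $i$ cannot carry out its part of the motion alone without changing a contact. So PCCA gains on motions that need cooperation. Two disks meeting head-on in the plane can each sidestep alone, and PCCA gains nothing there. It also gains nothing when $\kappa_i=0$, which is why the intersection analysis in [1] could not show the effect.

## IV. Planar agents with destinations

We now take the holonomic model of [1], with $m=2$, $x_i\in\mathbb R^2$ and

$$h_{ij}=\|x_i-x_j\|^2-r^2,\qquad u_{0i}=k(g_i-x_i)-c\dot x_i,\qquad k,c>0.$$

A collision-free configuration is a Centralized gridlock with contact multipliers $\mu_{ij}>0$ when the destinations are

$$g_i=x_i-\frac2k\sum_j\mu_{ij}(x_i-x_j).\tag{8}$$

Call a regular gridlock *rigid* if it has $2N-3$ contacts. Place the origin at the centroid, and define the moment $J$ and the *load* $\sigma$ by

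$$J=\sum_i\|x_i\|^2,\qquad \sigma=\frac{2r^2}{kJ}\sum_{\text{contacts}}\mu_{ij}.$$

**Theorem 3:** A rigid Centralized gridlock is exponentially stable if and only if $\sigma<1$. There is a number $\sigma_*$, depending only on the positions, such that the informed PCCA gridlock is

- exponentially unstable for every $\tau>0$ if $\sigma>\sigma_*$;
- Lyapunov stable for all small $\tau$ if $\sigma<\sigma_*$.

This number satisfies

$$\frac1N\ \le\ \sigma_*\ \le\ \frac1N+\frac{\sum_i\|x_i\|^4}{J^2}\ \le\ \frac1N+\Big(\frac{72}{N(N-1)}\Big)^{1/3}.\tag{9}$$

**Proof:** The space $\mathcal T$ has dimension three. It is spanned by the translations and the unit rotation $e$, whose block $e_i$ is $x_i/\sqrt J$ turned through a right angle. Since $v^\top\Omega v=2\sum\mu_{ij}\|v_i-v_j\|^2$, we have $S=k\sigma ee^\top$. Therefore

$$p_C=(s^2+cs+k)^2\big(s^2+cs+k(1-\sigma)\big),$$

which proves the first claim.

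Put $\Gamma=\sum_iG_i^2$. From $\|v\|^2=\|\sum_iG_iv\|^2\le N\sum_i\|G_iv\|^2$ we get $\Gamma\succeq I/N$. Define $\sigma_*=1/(e^\top\Gamma^{-1}e)$, so that $\sigma_*\ge1/N$. Then

$$p_P=\det\big[s^2I+cs\Gamma+k(\Gamma-\sigma ee^\top)\big],\qquad p_P(0)=k^3\det\Gamma\,\Big(1-\frac{\sigma}{\sigma_*}\Big).$$

If $\sigma>\sigma_*$, Theorem 1(b) applies. If $\sigma<\sigma_*$, all three matrix coefficients are positive definite. Each root then solves a scalar quadratic with positive coefficients, and Theorem 1(c) applies.

By the Cauchy–Schwarz inequality, $\sigma_*\le e^\top\Gamma e=\sum_i\|PE_ie\|^2$. Projecting $E_ie$ on the translations and on $e$ gives $\|PE_ie\|^2=\|e_i\|^2/N+\|e_i\|^4$. This proves the middle bound in (9).

Let $R=\max_i\|x_i\|$, and project the centers on the direction of the farthest one. The contact graph is connected, because $\dim\mathcal T=3$. So the sorted projections descend from $R$ to a nonpositive value in steps of at most $r$. Hence

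$$J\ge\sum_{j\ge0}(R-jr)_+^2\ge \frac{R^3}{3r},\qquad \frac{\sum_i\|x_i\|^4}{J^2}\le \frac{R^2}J\le\Big(\frac{9r^2}J\Big)^{1/3}.$$

Finally, the $N$ disks of radius $r/2$ have at least the polar moment of one centered disk of the same total area. This reads $J+Nr^2/8\ge N^2r^2/8$, and it gives the last bound. ▽

**Example 1:** Take $r=4$ as in [1], and four agents forming a rhombus:

$$x_{1,2}=(\pm2,0),\quad x_{3,4}=(0,\pm2\sqrt3),\qquad g_{1,2}=(\mp3,0),\quad g_{3,4}=(0,\pm5/\sqrt3).$$

The destinations are more than $r$ apart. The five contacts form two triangles with a common side, so they are independent. Equation (8) holds with $\mu_{12}=7k/12$ and with $k/24$ on the other four contacts. Here $J=32$ and $\sigma=3/4$.

By central symmetry, $e$ is an eigenvector of $\Gamma$. The middle bound in (9) is therefore attained, and $\sigma_*=1/4+5/16=9/16$. The gridlock is exponentially stable under the Centralized policy and exponentially unstable under PCCA, for all $k,c,l_0,l_1,\tau>0$.

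The estimates need not be exact. At any regular PCCA gridlock with these positions, let $\sigma_i$ be the load computed from $\mu_i$. Then (5) gives

$$p_P(0)=k^3\det\Gamma\,\Big(1-\frac{1}{\sigma_*}\sum_i\sigma_i\|e_i\|^2\Big).$$

So the instability persists whenever each agent believes in more than three quarters of the true load.

**Remark 2:** The separation occurs with non-overlapping destinations for all large $N$. Take a two-row strip of the triangular lattice, which has $2N-3$ independent contacts and $J$ of order $N^3r^2$. Draw the multipliers independently and uniformly from $(\bar\mu/2,\bar\mu)$, where $\bar\mu=kJ/(2r^2(2N-3))$. Then $\sigma_*<1/2<\sigma<1$ for large $N$. Condition on all multipliers except those of two non-parallel contacts of agent $i$. By (8), $g_i-g_j$ is then uniform on a parallelogram with area of order $N^4r^2$. So the probability that any two destinations overlap is $\mathcal O(N^{-2})$.

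## V. From instability to liveness

Instability shows only that agents leave a gridlock. We now show that they get through, for the right-angle intersection of [1]. Let $x_i\in\mathbb R$ be agent $i$'s remaining distance to the crossing, and take

$$\dot x_i=u_i,\qquad h=x_1^2+x_2^2-r^2,\qquad u_{0i}=-f_i(x_i),\qquad i=1,2.$$

The desired speeds are smooth, with $0<f_{\min}\le f_i\le f_{\max}$ and $|f_i'|\le L$. An agent with $f_i'>0$ wants to slow down as it approaches. The PCCA state is $(x,w_{12},w_{21})\in\mathbb R^4$, with $z_1=(-f_1,w_{12})$ and $z_2=(w_{21},-f_2)$.

### A. The liveness criterion

Write $x=\rho\nu$ with $\nu=(\nu_1,\nu_2)=(\cos\theta,\sin\theta)$. At a gridlock $\rho=r$ and $z_i=-2\mu_ix$, so $2\mu_ix_i=f_i$. There is one gridlock for each $\theta\in(0,\pi/2)$, and it is regular. We have $G_1=\nu_2^2$, $G_2=\nu_1^2$, $S_i=f_i/x_i$ and $k_i=f_i'$. Hence $p_P=s-M(\theta)$, where

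$$M(\theta)=\nu_2^2\Big(\frac{f_1}{x_1}-\nu_2^2f_1'\Big)+\nu_1^2\Big(\frac{f_2}{x_2}-\nu_1^2f_2'\Big),\qquad x=r\nu.\tag{10}$$

Let $\mathcal A\subset\mathbb R^4$ be the set of states with $x_1,x_2>0$ and $h\ge0$. The estimates are arbitrary.

**Theorem 4:** (a) Suppose $M>0$ on $(0,\pi/2)$, and let $\mathcal K\subset\mathcal A$ be bounded. There are $\tau_0,C>0$ such that, for $\tau<\tau_0$, every PCCA solution starting in $\mathcal K$ exists for all $t\ge0$ and satisfies $\|x(t)\|\ge r-C\tau$. For all initial states in $\mathcal K$ outside a set of measure zero in $\mathbb R^4$, both agents clear the intersection: $x_1,x_2\to-\infty$.

(b) Suppose $M(\theta)<0$ for some $\theta$. Then, for all small $\tau$, the solutions from a nonempty open subset of $\mathcal A$ converge to gridlocks.

Part (b) follows from Theorem 1(c). Before proving (a), we apply it.

**Corollary 2:** Let $f_1=f_2=f$, with $f(\xi)=f_0e^{\beta\xi/r}$ on $[0,r]$ and $\sqrt2<\beta<3\sqrt3/2$. The Centralized policy gridlocks from an open set of positions that contains the whole ray $x_1=x_2\ge r/\sqrt2$. The PCCA policy satisfies the conclusion of Theorem 4(a).

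**Proof:** At $\theta=\pi/4$ the Centralized policy has a gridlock with $p_C=s+(\beta-\sqrt2)f/r$. It is exponentially stable, so its basin is open. The ray is invariant, and on it $\dot\rho=-\min\{\lambda h/(2\rho),\sqrt2f\}$, so the ray lies in the basin.

The $i$-th bracket in (10) equals $(f/x_i)\big(1-\beta\nu_i(1-\nu_i^2)\big)$. It is positive because $\nu_i(1-\nu_i^2)\le2/(3\sqrt3)$. ▽

### B. PCCA dynamics in polar coordinates

Put $\nu^\perp=(-\nu_2,\nu_1)$, $\gamma=\nu_1\nu_2$, $\zeta=\rho-r$ and $a=\lambda h/(2\rho)$. The constraint is $\nu^\top u\ge-a$. For $\rho\ge r/2$, $a$ has the sign of $\zeta$, and $\lambda|\zeta|/2\le|a|\le3\lambda|\zeta|/2$. Write

$$z_i=\varphi_i\nu^\perp-b_i\nu,\qquad y_i=\varphi_i\nu^\perp-\bar b_i\nu,\qquad \bar b_i=\min\{a,b_i\}.$$

The closed loop is locally Lipschitz for $x\ne0$. Each agent's own component of $z_i$ gives

$$\nu_1b_1=f_1-\nu_2\varphi_1,\qquad \nu_2b_2=f_2+\nu_1\varphi_2.\tag{11}$$

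Define

$$D=z_1-z_2,\qquad \omega=\|y_1-y_2\|,\qquad \delta=\varphi_2-\varphi_1,\qquad \psi=\nu_2^2\varphi_1+\nu_1^2\varphi_2.$$

Each of $|\delta|$, $|\bar b_1-\bar b_2|$ and $\|u-y_i\|$ is at most $\omega$. Whichever constraints are active, (2) gives

$$\dot\rho=-\nu_1^2\bar b_1-\nu_2^2\bar b_2+\gamma\delta,\qquad \rho\dot\theta=\psi+\gamma(\bar b_1-\bar b_2),\tag{12}$$

$$\dot\varphi_1=\frac{\rho\dot\theta-\varphi_1}{\tau}+\nu_2f_1'u_1+b_1\dot\theta,\qquad \dot\varphi_2=\frac{\rho\dot\theta-\varphi_2}{\tau}-\nu_1f_2'u_2+b_2\dot\theta,\tag{13}$$

$$\dot\delta=-\delta/\tau-\nu_2f_1'u_1-\nu_1f_2'u_2+(b_2-b_1)\dot\theta.\tag{14}$$

Also $\dot D=-(y_1-y_2)/\tau+(-f_1'u_1,\,f_2'u_2)$. Projections onto convex sets are firmly nonexpansive, so $D^\top(y_1-y_2)\ge\omega^2$. Therefore

$$\tfrac12\tfrac{d}{dt}\|D\|^2\le-\omega^2/\tau+L\|D\|\,\|u\|.\tag{15}$$

Below, $C$ denotes constants independent of $\tau$ and of the particular solution. Inequalities for derivatives of absolute values hold almost everywhere.

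**Lemma 1:** Fix $R,T>0$. For small $\tau$, every solution with $3r/4\le\rho(t_0)\le R$ and $\|D(t_0)\|\le R$ exists on $[t_0,t_0+T]$. On that interval,

$$\rho+\|D\|\le C,\qquad \int\omega\,dt\le C\sqrt\tau,$$

$$|\delta(t)|\le|\delta(t_0)|e^{-(t-t_0)/\tau}+C\tau,\qquad \rho\ge\min\{\rho(t_0),r\}-C\tau.$$

**Proof:** We have $\|z_i-u_0\|\le\|D\|$ and $\|y_i\|\le\|z_i\|+(-a)_+$. While $\rho\ge r/2$, it follows that $\|u\|\le C(1+\|D\|)$. Gronwall's inequality in (15) bounds $D$, and hence $u$, $\rho$, $b_i$ and $\dot\theta$. Integrating (15) gives $\int\omega^2dt\le C\tau$, and (14) gives the bound on $\delta$. In particular $\int|\delta|\,dt\le C\tau$.

By (12), $\dot\rho\ge-a-|\delta|$, which is at least $-|\delta|$ when $\rho\le r$. This proves the last bound. For small $\tau$ it also shows that $\rho$ never reaches $r/2$. ▽

When both constraints are active, $\dot\rho=-a+\gamma\delta$ and $\rho\dot\theta=\psi$, so $u=\dot\rho\,\nu+\psi\,\nu^\perp$. The terms of order $1/\tau$ in (13) then cancel in $\dot\psi$:

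$$\dot\psi=\tilde M\psi+\gamma(\nu_2^2f_1'-\nu_1^2f_2')\,\dot\rho,\tag{16}$$

where, by (11),

$$\gamma\tilde M=\frac{\nu_2^3(f_1-\nu_2\varphi_1)+\nu_1^3(f_2+\nu_1\varphi_2)-2\gamma^2\delta}{\rho}-\gamma(\nu_2^4f_1'+\nu_1^4f_2').$$

The right side is continuous up to $\theta=0$ and $\theta=\pi/2$. At $\rho=r$ and $\varphi_1=\varphi_2=0$, it equals $\gamma M(\theta)$ in the interior, and $f_2(0)/r$ and $f_1(0)/r$ at the ends.

Assume from now on that $M>0$. By compactness and (11), there are $\eta\in(0,r/2)$ and $M_0>0$ such that $b_1,b_2>a$ and $\gamma\tilde M\ge M_0$ throughout the set

$$\mathcal Z=\{0<\theta<\pi/2,\ \ |\zeta|,|\delta|,|\psi|\le\eta\}.$$

**Lemma 2:** For small $\tau$, on every time interval spent in $\mathcal Z$, however long,

$$\int\big(|\psi|/\gamma+|\zeta|+|\delta|\big)\,dt\le C.$$

**Proof:** In $\mathcal Z$ we have $|b_i|\le C/\gamma$ and $\|u\|\le C(|\psi|+|\zeta|+|\delta|)$. So (12), (14) and (16) give, for some constant $C_0>0$,

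$$\begin{aligned}\tfrac d{dt}|\psi|&\ge M_0|\psi|/\gamma-C_0(|\zeta|+|\delta|),\\ \tfrac d{dt}|\zeta|&\le-\tfrac\lambda2|\zeta|+|\delta|,\\ \tau\tfrac d{dt}|\delta|&\le-|\delta|+C_0\tau\big(|\psi|/\gamma+|\zeta|+|\delta|\big).\end{aligned}\tag{17}$$

Take the Chetaev-type function $V=|\psi|-C_1|\zeta|-C_2\tau|\delta|$, with $C_1=2(C_0+2)/\lambda$ and $C_2=C_0+C_1+2$. If $C_0C_2\tau\le\min\{1,M_0/2\}$, then

$$\dot V\ge\tfrac12M_0|\psi|/\gamma+|\zeta|+|\delta|.$$

Since $V$ is bounded on $\mathcal Z$ uniformly for small $\tau$, the claim follows. ▽

### C. Proof of Theorem 4(a)

Let $\eta_1=\frac\eta2\min\{1,M_0/C_0\}$. We follow a solution from $\mathcal K$ through four steps. If it leaves the open quadrant $x_1,x_2>0$ at any stage, we go to Step 4.

*Step 1: approach.* If neither constraint is active, then $u=u_0$ and $\dot\rho\le-f_{\min}$. If agent $i$'s constraint is active, then $\nu^\top y_i=-a$, so $\dot\rho\le-a+\omega$. In all cases $\dot\rho\ge-a-\omega$. Hence, in the quadrant,

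$$\tfrac d{dt}|\zeta|\le-\min\{\lambda|\zeta|/2,\ f_{\min}\}+\omega.\tag{18}$$

Choose $T_1>0$, depending on $\mathcal K$ but not on $\tau$, so that (18) without $\omega$ forces $|\zeta(T_1)|\le\eta_1/4$. The first term on the right is nonincreasing in $|\zeta|$, so $\omega$ adds at most $\int\omega\,dt$. For small $\tau$, Lemma 1 therefore gives

$$|\zeta|\le\eta_1/2,\qquad |\delta|\le C\tau,\qquad \|D\|\le C\tag{19}$$

at time $T_1$.

*Step 2: negotiation.* If $|\psi(T_1)|\ge\eta$, put $T_2=T_1$ and go to Step 3. Otherwise follow the solution while it stays in $\mathcal Z$. Lemma 2 bounds $\int\|u\|\,dt$, so (15) bounds $D$. Then (14) gives $|\delta|\le C\tau$, and (17) gives $|\zeta|\le\eta_1/2$. Thus (19) persists, with a larger $C$. The bound $\rho\ge r-C\tau$ also persists, because $\dot\rho\ge-a-C\tau$.

Moreover $\frac d{dt}\ln\tan\theta=\psi/(\rho\gamma)$. By Lemma 2, $\ln\tan\theta$ has finite total variation, so $\theta$ stays away from $0$ and $\pi/2$. Only two possibilities remain.

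- At some time $T_2$ we have $|\psi|=\eta$, and (19) holds.
- The solution stays in $\mathcal Z$ forever. Then $\theta$ has a limit in $(0,\pi/2)$. The functions $\zeta,\delta,\psi$ are integrable and have bounded derivatives, so they tend to zero. By (11), the state converges to a gridlock.

The second possibility has measure zero. Indeed, every gridlock is exponentially unstable by Theorem 1(b). Cover the gridlocks by countably many of the neighborhoods in (F1). At some integer time, a convergent solution lies in one of the corresponding null sets. The time-$t$ maps are injective and locally bi-Lipschitz, so the preimages of these sets are null.

*Step 3: escape.* By symmetry assume $\psi(T_2)\ge\eta$. Apply Lemma 1 from $T_2$ with $T=2\pi r/\eta$. By (18) and (19), for small $\tau$ we have $|\zeta|,|\delta|\le\eta_1$ on this interval while the solution is in the quadrant. Whenever $\psi=\eta$, the state is in $\mathcal Z$. Since $\gamma\le1/2$, the estimate of (16) used in (17) gives

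$$\dot\psi\ge2M_0\eta-2C_0\eta_1>0.$$

So $\psi\ge\eta$ persists. By (12), $\dot\theta\ge2\eta/(3r)-2\omega/r$. Over the whole interval, $\theta$ would increase by at least $4\pi/3-C\sqrt\tau>\pi/2$. The solution therefore leaves the quadrant.

*Step 4: clearing.* Say $x_1$ reaches zero. Whenever $x_1\le0$,

$$u_1=-f_1+(b_1-a)_+\nu_1\le-f_{\min}.$$

Apply Lemma 1 once more, with $T=r/f_{\min}$. After that time $\rho\ge|x_1|\ge r$. The vector field has linear growth in this region, so the solution exists for all time. Thus $x_1\to-\infty$ and $a\to\infty$.

For the other agent, write $w=w_{21}$, so that $b_2=|\nu_1|w+\nu_2f_2$. Once $a\ge f_{\max}$, we have $(b_2-a)_+\le w_+$, and

$$\tau\dot w=u_1-w+(b_2-a)_+|\nu_1|\le-f_{\min}-w+w_+ .$$

Hence $w$ becomes and remains nonpositive. From then on $u_2=-f_2$, and $x_2\to-\infty$.

Each of the four steps lowers the bound on $\rho$ by at most $C\tau$, which proves $\|x\|\ge r-C\tau$. ▽

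### D. Summary and limits of the comparison

Table I collects the results. In the first three rows the gridlock is regular and PCCA is informed. The first two rows refer to the fast-filter limit.

**Table I.** Properties of the two policies.

| | Centralized | PCCA |
|---|---|---|
| Weight of agent $i$'s gain | $G_i$ | $G_i^2$ |
| Critical load of a rigid planar cluster | $1$ | $\mathcal O(N^{-2/3})$ |
| Four agents of Example 1 | stable | unstable for every $\tau$ |
| Gridlocking initial states in Corollary 2 | contain an open set | measure 0 in $\mathcal K$, for small $\tau$ |

PCCA does not dominate in every respect, because it also has gridlocks with wrong estimates, and these can be stable. For example, let $f_2=1$, and let $f_1$ rise from $1$ to $1.1$ in a short interval around $x_1=r/10$. The only Centralized gridlock has $x_1/x_2=1.1$. Both gains vanish there, so it is unstable by (4). If the rise is steep enough, however, (10) is negative at $x_1=r/10$, and Theorem 4(b) applies. The instability of all PCCA equilibria found in [1] thus does not extend to arbitrary speed profiles.

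## VI. Conclusions

Agents that infer each other's intentions can leave gridlocks in which fully informed agents remain. At a regular gridlock with correct estimates and nonnegative scalar gains, fast-filter PCCA keeps the destabilizing contact term of the Centralized policy and weakens the restoring term, replacing each share $G_i$ by $G_i^2$. The difference is large for large rigid clusters. For two agents at an intersection, it can turn an open set of gridlocks into a set of measure zero.

Outside the two-agent intersection our results are local, and we have not shown that agents leaving an unstable gridlock reach their destinations. Gridlocks that are not regular, and the sample-delay implementation of PCCA, also remain to be analyzed.
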